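# Classification with Soft Overlapping Groups: Every Certifier Yields a Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual route to an efficient structured sparse classifier is to replace the nonconvex set of structured vectors by a convex set, and then to bound its mean width. When the bound is poor, it is unclear whether the penalty was badly chosen or convexity itself is the obstacle. We show that, among algorithms that certify their answers, convexity is never the obstacle.

Fix any family of supports. Suppose that some algorithm, of any kind, certifies that a Gaussian vector has correlation at most $w$ with every structured unit vector. From its yes/no answers alone we build a convex relaxation of mean width $O(w)$ that can be solved on every input with polynomial overhead. The converse is elementary, so the smallest certifiable level determines the smallest width of a tractable relaxation up to an absolute constant. The penalty is always an overlapping group lasso with fractional group memberships. It gives squared classification error $O(w^2/n)$ from $n$ labels, and stable recovery from $O(w^2)$ linear measurements. For arbitrary sets in $\mathbb R^p$, such as low rank matrices and tensors, we obtain a relaxation of width $O(w\sqrt{\log p})$. It follows that any certifier for Gaussian noise can be converted into one for all subgaussian noise.

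## 1 Introduction

A high dimensional classifier can be learned from few examples when its coefficients have known structure. Often this structure is a list of permitted supports, such as unions of gene pathways or connected regions of the brain. The list is usually too long to search, so one optimizes over a convex superset of the structured vectors. The mean width of the superset then controls the number of examples needed (Plan and Vershynin, 2013).

Rao, Nowak, Cox and Rogers (2014) carried out this program for sparse overlapping groups. They bounded the width of the nonconvex set by counting, designed a convex penalty called the SOGlasso, and compared the two. Their sample bounds agree for disjoint groups, and differ by a factor $R^2$ when a feature may lie in $R$ groups. This comparison raises a general question. For a given structure, how small can the width of an efficiently solvable relaxation be, and can algorithms of another kind do better?

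A relaxation of small width has a by-product: when run on pure noise, it proves that no structured vector fits the noise well. We show that the relaxation can be rebuilt from this by-product, however it was obtained.

### 1.1 Model and Results

We use the observation model of Rao et al. The pairs $(\phi_i,y_i)$, $i\le n$, are independent, with $\phi_i\sim\mathcal N(0,I_p)$, $y_i\in\{-1,1\}$ and

$$\mathbb E[y_i\mid\phi_i]=f(\langle\phi_i,x^\star\rangle),\qquad \|x^\star\|=1. \tag{1}$$

Throughout, $g$ is a standard Gaussian vector, $\|\cdot\|$ is the Euclidean norm, $B_2^p$ is its unit ball, and $C$ is an absolute constant that may change between appearances. The link $f$ is unknown, and we assume $1/\sigma_f:=\mathbb E[f(g_1)g_1]>0$.

The structure is described by an *ideal set* $\mathcal C_{nc}\subset B_2^p$ that contains $0$ and $x^\star$. The main case is that of an arbitrary family $\mathcal S$ of subsets of $[p]$, for which

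$$\mathcal C_{nc}=\{x\in B_2^p:\ \operatorname{supp}(x)\subset S\text{ for some }S\in\mathcal S\}. \tag{2}$$

The *ideal estimator* is a maximizer, at $z=\frac1n\sum_i y_i\phi_i$, in the program

$$\operatorname{val}(z)=\sup_{x\in\mathcal C_{nc}}\langle z,x\rangle. \tag{3}$$

In case (2), $\operatorname{val}(z)=\max_{S\in\mathcal S}\|z_S\|$. The mean width of a set is $\omega(\mathcal C)=\mathbb E\sup_{x\in\mathcal C}\langle g,x\rangle$. Informally, our main result is the following.

*For every family of supports, a polynomial time algorithm can certify $\operatorname{val}(g)=O(w)$ for most $g$ if and only if $\mathcal C_{nc}$ has a convex relaxation of mean width $O(w)$ that is solvable in polynomial time. In that case $O(\sigma_f^2w^2/\epsilon)$ labels suffice to estimate $x^\star$ efficiently to squared error $\epsilon$.*

Here "solvable" means that, for every convex loss, we can find a point of the relaxation that does as well as every point of $\mathcal C_{nc}$. This is the property on which mean width analyses rest.

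### 1.2 Motivation: Designing Penalties by Hand

Penalties are designed one structure at a time, with mixed success. Adding an $\ell_1$ norm to a group norm works well for sparse disjoint groups. Adding it to the nuclear norm gains essentially nothing for sparse low rank matrices (Oymak et al., 2015). Such a failure leaves open whether another penalty would succeed.

Certification looks like a much easier task. A certifier returns one bit and may give up on every atypical input. It may use branching, enumeration or algebra, and the inputs it accepts need not form a convex or even a connected set. A relaxation must handle every input, and all of its outputs must lie in one set of small width. Our results show that the two tasks are nevertheless equivalent.

### 1.3 Our Contributions

1. **A universal penalty for structured sparsity.** Every certifier for a family of supports is matched, up to an absolute constant, by an overlapping group lasso with soft groups (Theorem 3). No complexity assumption is used.
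2. **Fast rates from an average-case test.** The penalty gives efficient classification and stable linear recovery at the rates associated with $w$ (Theorem 4). No projection algorithm for the model is assumed, not even an approximate one.
3. **General sets and general noise.** For arbitrary ideal sets the loss is at most $O(\sqrt{\log p})$ (Theorem 5). Consequently Gaussian noise is, up to these factors, the hardest subgaussian noise to certify (Corollary 6).

### 1.4 Past Work

Chandrasekaran et al. (2012) and Chandrasekaran and Jordan (2013) used widths to compare given relaxations. Our penalty has the form of the latent group lasso (Jacob et al., 2009), and belongs to the variational families of Micchelli et al. (2013) and Obozinski and Bach (2012). Measuring supports by code length goes back to Huang et al. (2011).

Model-based recovery was developed for exact projections (Baraniuk et al., 2010), as was the fast rate for model (1) (Plan et al., 2017). Hegde et al. (2015) replaced the projection by two worst-case approximation algorithms, called head and tail oracles. Bah et al. (2021) supplied these for groups of bounded overlap. Jain et al. (2016) handled arbitrary overlap at the cost of a factor logarithmic in the accuracy. Theorem 4 needs only an average-case test.

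The closest reductions we know are those of Vadhan (2017) and Kothari and Livni (2018), who turn refutation algorithms into learners. The latter reduction cubes the sample size, and neither produces a relaxation. Raghavendra (2008) proved that a convex relaxation is optimal for constraint satisfaction problems, assuming the Unique Games Conjecture.

Diakonikolas et al. (2024) transferred sum-of-squares certificates from Gaussian to subgaussian data, using the convexity of that proof system. Corollary 6 needs no convexity. It is a computational relative of Talagrand's problem of creating convexity from a set of large Gaussian measure, solved by Hua et al. (2026) and made constructive by Mazhar (2026). We do not use those results.

Our proofs borrow several ideas. Judging a coordinate by its multiplicative effect on an acceptance probability comes from Etesami et al. (2020). Removing harmful coordinates first resembles the container algorithm of Kleitman and Winston (1982). Running the ellipsoid method with a routine that either cuts or accepts is due to Carr et al. (2000). Section 4.3 uses a drift in the style of Föllmer's (see Lehec, 2013), and chaining by change of measure as in Audibert and Bousquet (2007) and Asadi et al. (2018).

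### 1.5 Organization

Section 2 states the results. Section 3 constructs the penalty and shows how to optimize with it. Section 4 bounds its width, derives the rates, and treats general sets. Section 5 describes sources of certifiers, and Section 6 lists what remains open.

## 2 Main Results: Convex Relaxations from Certifiers

We work with real arithmetic and exact sampling. An algorithm is *efficient* if its number of steps is polynomial in $p$, in $n$, and in the logarithm of the inverse accuracy. A call to the certifier counts as one step.

A random vector $\xi$ is *subgaussian* if $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$. Its coordinates may be dependent.

**Definition 1.** A *certifier at level* $w\ge1$ is a randomized algorithm $\mathcal A:\mathbb R^p\to\{0,1\}$ such that $\mathbb P(\mathcal A(g)=1)\ge3/4$, and $\mathbb P(\mathcal A(z)=1)\le1/4$ for every $z$ with $\operatorname{val}(z)>w$.

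**Definition 2.** A closed convex set $\mathcal C$ with $\mathcal C_{nc}\subset\mathcal C\subset B_2^p$ is a *tractable relaxation* if an efficient algorithm does the following. It is given $\eta\in(0,1)$ and access to the values and subgradients of a convex 1-Lipschitz loss $\ell$. With probability at least $1-\eta$ it returns

$$\hat x\in\mathcal C\quad\text{with}\quad\ell(\hat x)\le\inf_{\operatorname{conv}(\mathcal C_{nc})}\ell+\eta.$$

The set $\mathcal C$ is fixed before the loss is seen. Our algorithms know only $p$, $w$ and the answers of $\mathcal A$.

### 2.1 A Universal Penalty for Structured Sparsity

A *soft group* is a vector $q\in[0,1]^p$. For a collection $\mathcal Q$ of soft groups, define

$$h(x)=\inf\Big\{\sum_{q\in\mathcal Q}\Big(\sum_i\frac{u_{q,i}^2}{q_i}\Big)^{1/2}:\ \sum_{q\in\mathcal Q}u_q=x\Big\}. \tag{4}$$

Only finitely many $u_q$ may be nonzero, and $u_{q,i}$ must vanish when $q_i=0$. The unit ball $\mathcal C$ of $h$ is the closed convex hull of the ellipsoids $E_q=\{x:\sum_ix_i^2/q_i\le1\}$. The dual norm is

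$$h^*(z)=\sup_{x\in\mathcal C}\langle z,x\rangle=\sup_{q\in\mathcal Q}\Big(\sum_iq_iz_i^2\Big)^{1/2}.$$

Taking indicators of groups gives the latent group lasso. Taking indicators of $l$-element subsets of groups gives, up to a constant factor, the SOGlasso penalty with $\lambda_1=1$.

**Theorem 3.** *Let $\mathcal S$ be any family of supports with a certifier at level $w$. There is an efficient preprocessing step, which sees no data and fails with probability at most $2^{-10p}$, that determines a collection $\mathcal Q$ with the following properties. The unit ball $\mathcal C$ of (4) is a tractable relaxation of (2). For every subgaussian $\xi$ and every $t\ge0$,*

$$\mathbb P\big(h^*(\xi)^2>Cw^2+4t\big)\le e^{-t}. \tag{5}$$

*In particular, $\omega(\mathcal C)\le Cw$.*

**Theorem 4.** *In the setting of Theorem 3, suppose that the preprocessing has succeeded, and let $t\ge1$.*

*(a) Under model (1), an efficient estimator satisfies, with probability at least $1-3e^{-t}$,*

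$$\|\hat x-x^\star\|^2\le C\sigma_f^2\,\frac{w^2+t}{n}.$$

*(b) Let $\Phi$ be an $n\times p$ standard Gaussian matrix with $n\ge C(w^2+t)$. With probability at least $1-2e^{-t}$, the following holds for all $x$ supported in a member of $\mathcal S$, all $e\in\mathbb R^n$ and all $\epsilon\in(0,1)$. From $\Phi$ and $y=\Phi x+e$, an efficient algorithm finds $\hat x$ with*

$$\|\hat x-x\|\le20\|e\|/\sqrt n+\epsilon\|x\|.$$

**Theorem 5.** *Let $\mathcal C_{nc}\subset B_2^p$ be any set containing $0$, with a certifier at level $w$. Then it has a tractable relaxation $\mathcal C$ such that, for every subgaussian $\xi$,*

$$\mathbb E\sup_{x\in\mathcal C}\langle\xi,x\rangle\le Cw\sqrt{\log(2+p/w^2)}.$$

**Corollary 6.** *(a) A tractable relaxation of mean width at most $W$, where $W\ge1$, gives an efficient certifier at level $17W$.*

*(b) A certifier at level $w$ gives an efficient certifier that accepts every subgaussian vector with probability at least $3/4$. Its level is $Cw$ for families of supports, and $Cw\sqrt{\log(2+p/w^2)}$ in general.*

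*Proof.* Accept $z=0$. For other $z$, run the solver on $\ell(x)=-\langle z,x\rangle/\|z\|$ with $\eta=\min(1/16,1/\|z\|)$, and accept if $\langle z,\hat x\rangle\le16W$. If $\operatorname{val}(z)>17W$, a successful run rejects. If $\mathbb E\sup_{\mathcal C}\langle\xi,x\rangle\le W$, Markov's inequality shows that $\xi$ is accepted with probability at least $7/8$. This proves (a). Part (b) follows from Theorems 3 and 5, since these probabilities leave room for a preprocessing failure. ∎

#### Remarks

The set $\operatorname{conv}(\mathcal C_{nc})$ always has the smallest possible width, so the content of Theorems 3 and 5 is tractability.

Definition 2 does not ask us to evaluate the penalty at a given point. For general sets, that stronger demand cannot be met from a certifier alone, as we prove in Appendix A.

**Proposition 7.** *Let $w=p^{1/10}$. Consider an algorithm with a random seed that evaluates a function on $\mathbb R^p$, using polynomially many calls to a certifier per evaluation and no other knowledge of $\mathcal C_{nc}$. For large $p$, it cannot have the following guarantee: for every ideal set and every certifier at level $w$, with probability at least $0.9$ over the seed, the function is a norm whose unit ball contains $\mathcal C_{nc}$ and has mean width at most $\sqrt p/4$.*

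## 3 Analysis of the Soft Group Penalty

We attach a vector $b(q)$ of integer weights to each soft group $q$. Every permitted support will have small total weight, whatever $q$ is. At the same time, $\langle q,b(q)\rangle$ will control how much noise $q$ can capture. So either $q$ is safe to use, or $b(q)$ separates it from the permitted supports.

### 3.1 Construction and Properties of the Weights

Define $t_b\ge0$ by $\mathbb P(|g_1|>t_b)=2^{-b}$, so that $t_0=0$. For $b\ge1$, let $\nu_b$ be the law of $g_1$ given $|g_1|\le t_b$. Let $\gamma_b$ be its law given $t_{b-1}<|g_1|\le t_b$. Then $\nu_1=\gamma_1$, and for $b\ge2$,

$$\nu_b=(1-\rho_b)\nu_{b-1}+\rho_b\gamma_b,\qquad\rho_b=\frac{2^{-b}}{1-2^{-b}}. \tag{6}$$

Put $\bar b=\lceil\log_2(8p)\rceil$ and $\delta=1/(8p)$. A *state* consists of a set $U\subset[p]$ of *pinned* coordinates and a vector $b\in\{1,\dots,\bar b\}^p$ of *caps*. It describes a random vector with independent coordinates, of law $\gamma_{b_i}$ for $i\in U$ and $\nu_{b_i}$ otherwise. Let $F(U,b)$ be the probability that $\mathcal A$ accepts this vector.

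**Preprocessing.** Draw $Cp^4$ independent seeds. Each consists of a uniform point of $[0,1]^p$ and the random bits of $\mathcal A$. Through the quantile functions, these seeds give an empirical estimate $\hat F(U,b)$ for any state on demand. There are $(2\bar b)^p$ states. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-10p}$,

$$|\hat F-F|\le\delta/6\quad\text{in all states}. \tag{7}$$

We fix such seeds. The weights defined below are then deterministic.

**Pinning.** In a state $(U,b)$, and for $j\notin U$, put

$$\Psi=F(U,b)-\tfrac12+\delta|U|,\qquad\Psi_j=F(U\cup\{j\},b)-\tfrac12+\delta|U|.$$

Define $\hat\Psi$ and $\hat\Psi_j$ in the same way from $\hat F$. Call $j\notin U$ *harmful* if $b_j\ge2$ and $\hat\Psi_j<\hat\Psi/2$.

To *settle* a state, repeatedly lower the cap of the first harmful coordinate by one, until no coordinate is harmful. We start from $U=\emptyset$ with all caps equal to $\bar b$, and settle. To *pin* a coordinate, we add it to $U$ and settle again.

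Caps never increase, and the cap of a pinned coordinate never changes. So at most $p\bar b$ lowerings occur in total, and the procedure is efficient.

**Lemma 8.** *Whatever the order of pinning, every state that is reached satisfies*

$$\Psi\ge\delta\qquad\text{and}\qquad\sum_i2^{-b_i}\le11(|U|+1).$$

*Proof.* The first state describes a Gaussian vector conditioned on an event of probability at least $1-p2^{-\bar b}\ge7/8$. So there $F\ge5/8$ and $\Psi\ge1/8$. Now take any state with $\Psi\ge\delta$, and consider the next move.

Suppose that the cap of a harmful coordinate $j$ is lowered. By (7), $\Psi_j\le\Psi/2+\delta/4\le3\Psi/4$. Write $\rho=\rho_{b_j}$, and let $\Psi'$ be the new value of $\Psi$. By (6), $\Psi=(1-\rho)\Psi'+\rho\Psi_j$, so $\Psi'\ge(1+\rho/4)\Psi$. Thus $\ln\Psi$ increases by at least $\rho/5$, while $\sum_i2^{-b_i}$ increases by $2^{-b_j}\le\rho$.

Suppose instead that $j$ is added to $U$. The state is settled, so $j$ is not harmful. If $b_j=1$, then $\Psi_j=\Psi$. Otherwise (7) gives $\Psi_j\ge\Psi/2-\delta/4\ge\Psi/4$. In both cases the new value is $\Psi_j+\delta\ge\max(\Psi/4,\delta)$.

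Hence $\Psi\ge\delta$ always, and the quantity

$$\sum_i2^{-b_i}-5\ln\Psi-7|U|$$

never increases. It starts at no more than $1/8+5\ln8<11$. Since $\Psi\le1$, the second claim follows. ∎

**The weights.** Given $q\in[0,1]^p$, let $U_j=\{i:q_i>2^{-j}\}$ for $j\ge1$. Then, coordinatewise,

$$q\le\sum_{j\ge1}2^{-j}\mathbf 1_{U_j}\le2q. \tag{8}$$

Pin the elements of $U_1$ in increasing order, then those of $U_2\setminus U_1$ in increasing order, and so on. Pin the coordinates with $q_i=0$ last. Let $b(q)$ be the final vector of caps.

**Lemma 9.** *There is an absolute constant $C_0\ge1$ such that $\sum_{i\in S}b_i(q)\le C_0w^2$ for all $q\in[0,1]^p$ and all $S\in\mathcal S$.*

*Proof.* In the final state $U=[p]$, so Lemma 8 gives $F\ge3/8$. A vector drawn from this state has $|z_i|>t_{b_i-1}$ for all $i$. If $\sum_{i\in S}t_{b_i-1}^2>w^2$, every such vector has $\operatorname{val}(z)>w$, which forces $F\le1/4$. Hence $\sum_{i\in S}t_{b_i-1}^2\le w^2$.

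The ratio $t_b^2/b$ is positive for $b\ge1$ and tends to $2\ln2$, so it is bounded below. Therefore $\sum_{i\in S}(b_i-1)\le Cw^2$.

It remains to bound $|S|$. Definition 1 and Markov's inequality give

$$\tfrac23\le\mathbb P(\|g_S\|\le w)\le e^{w^2}\,\mathbb E e^{-\|g_S\|^2}=e^{w^2}3^{-|S|/2}.$$

So $|S|\le3w^2$. ∎

The collection of soft groups in Theorem 3 is

$$\mathcal Q=\{q\in[0,1]^p:\ \langle q,b(q)\rangle\le C_0w^2\}.$$

It contains the polytope

$$P=\{q\in[0,1]^p:\ \langle q,b(q')\rangle\le C_0w^2\text{ for all }q'\in[0,1]^p\}.$$

By Lemma 9, $P$ contains $\mathbf 1_S$ for every $S\in\mathcal S$. It also contains the cube $[0,1/(p\bar b)]^p$. So $h$ is a norm, and $\mathcal C_{nc}\subset\mathcal C\subset B_2^p$.

### 3.2 Solving the Relaxed Problem

We use the following standard form of the ellipsoid method (Grötschel et al., 1988; Carr et al., 2000).

**Lemma 10.** *Let $P\subset\mathbb R^d$ be compact and convex, contain a ball of radius $r_0$, and lie in the centered ball of radius $r_1$. Suppose that a routine, given $u$, either accepts $u$ or returns $a\ne0$ with $\langle a,u'\rangle\le\langle a,u\rangle$ for all $u'\in P$. Then, for any convex $\ell$ and $\eta\in(0,1]$, we can find with $O(d^2\log(2r_1/r_0\eta))$ calls an accepted point $\hat u$ such that*

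$$\ell(\hat u)\le(1-\eta)\min_P\ell+\eta\max_P\ell.$$

*Proof.* Run the ellipsoid method. At a rejected center, cut with $a$. At an accepted center, cut with a subgradient of $\ell$, and stop if it is zero. The latter cut discards only points where $\ell$ is larger than at the center.

Let $u^*$ minimize $\ell$ on $P$. After the stated number of steps, the ellipsoid has smaller volume than $(1-\eta)u^*+\eta P$. So a point of this subset of $P$ has been discarded, necessarily at an accepted center. Return the best accepted center. ∎

If $q\in[0,1]^p\setminus\mathcal Q$, then $b(q)$ separates $q$ from the polytope $P$. Points outside the cube are separated by its faces. We therefore have an efficient routine for $P$ that accepts only points of $\mathcal Q$.

**Lemma 11.** *The unit ball $\mathcal C$ of $h$ is a tractable relaxation.*

*Proof.* Apply Lemma 10 to $\tilde P=\{(x,q):q\in P,\ x\in E_q\}$. This set is compact, and it is convex because $x_i^2/q_i$ is jointly convex. It contains every pair with $q\in[1/(2p\bar b),1/(p\bar b)]^p$ and $\|x\|^2\le1/(2p\bar b)$. Its projection onto $x$ contains $\operatorname{conv}(\mathcal C_{nc})$.

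At a query $(x,q)$, proceed as follows. If $q\notin(0,1)^p$, cut with a face of the cube. Otherwise, if $\sum_ix_i^2/q_i>1$, cut with the gradient of this sum. Otherwise, if $q\notin\mathcal Q$, cut with $b(q)$. Otherwise accept. An accepted pair has $x\in E_q\subset\mathcal C$. Finally, a 1-Lipschitz loss in $x$ varies by at most 2 on $\tilde P$. ∎

## 4 Proof of Theorem 3, Theorem 4 and Extension to General Sets

### 4.1 Mean Width of the Soft Group Ball

The caps serve as code lengths, and Lemma 8 plays the role of Kraft's inequality.

**Lemma 12.** *There is a positive function $M$ on $\mathbb R^p$ such that $\mathbb EM(\xi)\le1$ for every subgaussian $\xi$, and such that for all $z\in\mathbb R^p$ and $q\in[0,1]^p$,*

$$\tfrac14\sum_iq_iz_i^2\le92\langle q,b(q)\rangle+46+\ln M(z).$$

*Proof.* We generate a random chain $W_1\subset W_2\subset\cdots$ by running the pinning procedure in rounds. In each round, visit the unpinned coordinates in increasing order, and pin $i$ with probability $2^{-b_i}$, where $b_i$ is its current cap. Skipping a coordinate leaves the state unchanged. Let $W_j$ be the pinned set after round $j$, and put

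$$M(z)=\sum_{j\ge1}2^{-j}\,\mathbb E_W\Big[2^{-|W_j|/2}\exp\big(\|z_{W_j}\|^2/4\big)\Big].$$

For subgaussian $\xi$, an independent $g$ and a fixed set $U$,

$$\mathbb E e^{\|\xi_U\|^2/4}=\mathbb E e^{\langle g_U,\xi\rangle/\sqrt2}\le\mathbb E e^{\|g_U\|^2/4}=2^{|U|/2}.$$

Hence $\mathbb EM(\xi)\le1$.

Now fix $q$, with level sets $U_j$ and weights $b=b(q)$. On the event $W_1=U_1,\dots,W_j=U_j$, the pins are those made in computing $b(q)$, in the same order. So each $i\in U_j$ contributes the factor $2^{-b_i}$ to the probability of this event.

A coordinate skipped in round $r$ while its cap is $c$ contributes $1-2^{-c}\ge\exp(-2\cdot2^{-c})$. Caps only decrease, so $2^{-c}$ is at most the corresponding quantity at the end of round $r$. Applying Lemma 8 at the end of each round gives

$$\mathbb P(W_1=U_1,\dots,W_j=U_j)\ge2^{-\sum_{i\in U_j}b_i}\exp\Big(-22\sum_{r\le j}(|U_r|+1)\Big).$$

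Keep only this event, in the $j$th term of $M(z)$, and take logarithms. We obtain

$$\tfrac14\|z_{U_j}\|^2\le\ln M(z)+j+|U_j|+\sum_{i\in U_j}b_i+22\sum_{r\le j}(|U_r|+1).$$

Multiply by $2^{-j}$ and sum over $j\ge1$. By (8), the left side is at least $\frac14\sum_iq_iz_i^2$. Also by (8),

$$\sum_j2^{-j}\sum_{r\le j}(|U_r|+1)=2\sum_r2^{-r}(|U_r|+1)\le4\|q\|_1+2.$$

So the right side is at most $\ln M(z)+46+2\langle q,b\rangle+90\|q\|_1$. Every cap is at least 1, so $\|q\|_1\le\langle q,b\rangle$. ∎

*Proof of Theorem 3.* Tractability is Lemma 11. Lemma 12 and the definition of $\mathcal Q$ give $h^*(z)^2\le Cw^2+4\ln M(z)$ for all $z$. Markov's inequality gives (5), and Jensen's inequality gives $\mathbb Eh^*(\xi)^2\le Cw^2$. ∎

### 4.2 Rates of Estimation

Given $z$, apply Lemma 10 to the polytope $P$ and the loss $-\sum_iq_iz_i^2$, whose maximum on $P$ is zero. This yields $q\in\mathcal Q$ with

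$$\sum_iq_iz_i^2\ge(1-\eta)\max_{S\in\mathcal S}\|z_S\|^2. \tag{9}$$

Let $\hat S=\{i:q_i\ge1/2\}$, and define $H_\eta(z)=z_{\hat S}$.

**Lemma 13.** *Let $x$ be supported in $S\in\mathcal S$, let $z$ be arbitrary, and put $u=H_\eta(z)-x$. Then*

$$\|u\|\le5h^*(z-x)+\sqrt{2\eta}\,\|x\|\qquad\text{and}\qquad h(u)\le\sqrt3\,\|u\|.$$

*Proof.* We have $\mathbf 1_{\hat S\cup S}\le2q+\mathbf 1_S$, and both $q$ and $\mathbf 1_S$ lie in $\mathcal Q$. So $\|\zeta_{\hat S\cup S}\|\le\sqrt3\,h^*(\zeta)$ for every $\zeta$. Since $u$ is supported in $\hat S\cup S$, the second claim follows by duality.

Let $\zeta=z-x$ and $m=h^*(\zeta)$. Outside $S$ we have $z=\zeta$, so (9) gives

$$\tfrac12\|z_{S\setminus\hat S}\|^2\le\sum_{i\in S}(1-q_i)z_i^2\le\sum_{i\notin S}q_i\zeta_i^2+\eta\|z_S\|^2\le m^2+\eta(\|x\|+m)^2.$$

Since $u=\zeta_{\hat S\cup S}-z_{S\setminus\hat S}$, we get $\|u\|\le(\sqrt3+2\sqrt2)m+\sqrt{2\eta}\,\|x\|$. ∎

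*Proof of Theorem 4(a).* The component of $\phi_i$ orthogonal to $x^\star$ is independent of $y_i$. Hence

$$z=\tfrac1n\sum_iy_i\phi_i=\mu x^\star+\xi/\sqrt n,\qquad\xi\sim\mathcal N(0,I-x^\star x^{\star T}),$$

where $\mu$ is the average of the variables $y_i\langle\phi_i,x^\star\rangle$. These have mean $1/\sigma_f\le1$ and Gaussian tails. So $|\mu-1/\sigma_f|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$.

Apply Lemma 13 with $x=x^\star/\sigma_f$ and $\eta=1/n$, and use (5) and $h^*(x^\star)\le1$. With probability at least $1-3e^{-t}$,

$$\|H_\eta(z)-x^\star/\sigma_f\|\le C\sqrt{(w^2+t)/n}.$$

Let $\hat x$ be $H_\eta(z)$ normalized, or zero if $H_\eta(z)=0$. Then $\|\hat x-x^\star\|\le2\sigma_f\|H_\eta(z)-x^\star/\sigma_f\|$. ∎

*Proof of Theorem 4(b).* The matrix deviation inequality (Liaw et al., 2017) states that, for a symmetric set $\mathcal C\subset B_2^p$, with probability at least $1-2e^{-t}$,

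$$\sup_{u\in\mathcal C}\big|\,\|\Phi u\|-\sqrt n\|u\|\,\big|\le C(\omega(\mathcal C)+\sqrt t).$$

Let $\Gamma=I-\Phi^T\Phi/n$. For $n\ge C(w^2+t)$, this gives $|\langle u,\Gamma u\rangle|\le1/40$ and $\|\Phi u\|\le2\sqrt n$ on $\mathcal C$. The first bound and polarization give $h^*(\Gamma u)\le h(u)/20$ for all $u$. The second gives $h^*(\Phi^Te)\le2\sqrt n\|e\|$.

Run iterative hard thresholding: $x^0=0$ and $x^{s+1}=H_\eta(x^s+\Phi^T(y-\Phi x^s)/n)$. The argument of $H_\eta$ equals $x+\Gamma(x^s-x)+\Phi^Te/n$. We have $h(x^s-x)\le\sqrt3\|x^s-x\|$ for all $s\ge0$, so Lemma 13 yields

$$\|x^{s+1}-x\|\le\tfrac12\|x^s-x\|+10\|e\|/\sqrt n+\sqrt{2\eta}\,\|x\|.$$

Take $\eta=\epsilon^2/32$, and stop after $\lceil\log_2(2/\epsilon)\rceil$ steps. ∎

### 4.3 Extension to General Sets

We now prove Theorem 5. To test a candidate $v$, we push a random walk in the direction $v$, while a correction keeps it acceptable to $\mathcal A$. If the walk travels far, it provides a cut. If it does not, then the correction, which is never told $v$, must have learned $v$ from the path. The vectors that can be learned in this way form a set of small width.

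If $w>\sqrt p$, take $\mathcal C=B_2^p$. Otherwise set

$$J=\lceil\log_2(2p/w^2)\rceil,\qquad\theta_j=2^jw,\qquad\lambda_j=\sqrt J\,\theta_j,\qquad\kappa=100w.$$

The walk has $J$ blocks of $N$ steps, where $N$ is a sufficiently large polynomial in $p$. Put $T=JN$ and $\beta=1/(2T)$. Step $t\in\{0,\dots,T-1\}$ belongs to block $j(t)=1+\lfloor t/N\rfloor$. For $0\le t\le T$, let $s_t=\sqrt{1-t\beta}$ and

$$F_t(x)=\mathbb E\,\mathcal A(x+s_tg).$$

Differentiating the Gaussian density gives

$$\nabla F_t(x)=\frac{\mathbb E[\mathcal A(x+s_tg)\,g]}{s_t},\qquad\nabla^2F_t(x)=\frac{\mathbb E[\mathcal A(x+s_tg)(gg^T-I)]}{s_t^2}.$$

Since $s_t^2\ge1/2$, we have $\|\nabla F_t\|\le1$ and $\|\nabla^2F_t\|_{op}\le2$. Moreover,

$$F_t(x)>0.3\quad\Longrightarrow\quad\operatorname{val}(x)\le w+2. \tag{10}$$

Indeed, if $\langle x,x'\rangle>w+2$ for some $x'\in\mathcal C_{nc}$, then $F_t(x)\le1/4+\mathbb P(g_1<-2)<0.3$.

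**The walk.** Let $v\in B_2^p$ and $X_0=0$. At step $t$, estimate $-\kappa\nabla F_t(X_t)$ from $N$ fresh samples of the formula above. Project the estimate onto the ball of radius $\kappa$, and call the result $u_t$. With a fresh standard Gaussian vector $\zeta_t$, set

$$X_{t+1}=X_t+\beta d_t+\sqrt\beta\,\zeta_t,\qquad d_t=\lambda_{j(t)}(v-u_t).$$

Then $\mathbb E\|u_t+\kappa\nabla F_t(X_t)\|\le\kappa\sqrt{2p/N}$. Also $\|d_t\|\le D:=2\kappa\lambda_J$, and $D$ is polynomial in $p$.

Say that the walk *crosses* if $\langle v,X_t\rangle>w+2$ for some $t\le T$. Let $\tau$ be the first such time, or $T$ if there is none. Define the energy

$$\mathcal E_t=\sum_{s<t}\beta\lambda_{j(s)}\|v-u_s\|^2.$$

**Lemma 14.** *For every $v\in B_2^p$, we have $\mathbb E\,\mathcal E_\tau\le30w$ and $\mathbb P(F_\tau(X_\tau)>0.4)\ge1/2$.*

*Proof.* Let $Y_t=\langle v,X_t\rangle+\kappa F_t(X_t)-\mathcal E_t$. Averaging $F_{t+1}(X_{t+1})$ over $\zeta_t$ gives $F_t(X_t+\beta d_t)$. So, by Taylor's theorem, the mean of $Y_{t+1}-Y_t$ given the past and $u_t$ is at least

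$$\beta\langle u_t+\kappa\nabla F_t(X_t),d_t\rangle-\kappa\beta^2D^2.$$

Summing over $t<\tau$, we obtain for large $N$

$$\mathbb EY_\tau\ge Y_0-\kappa D\sqrt{2p/N}-\kappa\beta D^2\ge75w-1.$$

The overshoot at time $\tau$ is at most one step. Hence, for large $N$,

$$\mathbb E\langle v,X_\tau\rangle\le w+2+\beta D+\sqrt{2\beta\ln(2T)}\le w+3.$$

Subtracting gives $100w\,\mathbb EF_\tau(X_\tau)-\mathbb E\,\mathcal E_\tau\ge70w$. Therefore $\mathbb E\,\mathcal E_\tau\le30w$ and $\mathbb E[1-F_\tau(X_\tau)]\le0.3$. Markov's inequality completes the proof. ∎

Let $V$ be the set of $v\in B_2^p$ for which the walk fails to cross with probability at least $1/4$. Let $\mathcal C$ be the closed convex hull of $V$. If $v\in\mathcal C_{nc}$, then by (10) the event $F_\tau(X_\tau)>0.4$ excludes crossing. So $\mathcal C_{nc}\subset V$.

**Lemma 15.** *The set $\mathcal C$ is a tractable relaxation.*

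*Proof.* Let $D'=8(D+\sqrt p)$. Since $\mathbb E\|X_\tau\|\le D+\sqrt p$, we have $\|X_\tau\|\le D'$ with probability at least $7/8$. Define

$$P'=\{u\in B_2^p:\ \langle a,u\rangle\le w+2\text{ whenever }\operatorname{val}(a)\le w+2\text{ and }\|a\|\le D'\}.$$

This convex set contains $\mathcal C_{nc}$ and the ball of radius $1/D'$.

Given a query $v\notin B_2^p$, cut with $v$. Given $v\in B_2^p$, run $O(\log(2/\eta'))$ independent walks. For each walk that crosses with $\|X_\tau\|\le D'$, estimate $F_\tau(X_\tau)$ to within $0.05$ by sampling. If some estimate exceeds $0.35$, return that $X_\tau$. Otherwise accept $v$.

When the estimates are accurate, (10) shows that a returned vector separates $v$ from $P'$. If $v\notin V$, then by Lemma 14 each walk crosses with $F_\tau(X_\tau)>0.4$ and $\|X_\tau\|\le D'$ with probability at least $1/2-1/4-1/8$. So, except with probability $\eta'$, the routine cuts correctly and accepts only points of $V$. Apply Lemma 10 to $P'$, with $\eta'$ small enough for a union bound over all calls. ∎

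**Lemma 16.** *For every subgaussian $\xi$, we have $\mathbb E\sup_{v\in V}\langle\xi,v\rangle\le Cw\sqrt J$.*

*Proof.* Let $\mathbb P_v$ be the law of the path $(X_t,u_t)_t$. Let $\mathbb Q$ be its law when the drift $\beta d_t$ is omitted but $u_t$ is still computed. The law $\mathbb Q$ does not depend on $v$.

Let $m_j=\mathcal E_{jN}-\mathcal E_{(j-1)N}$ be the energy of block $j$, and let

$$I_j=\sum_{t<jN}\beta\|d_t\|^2=\sum_{i\le j}\lambda_im_i.$$

On the first $j$ blocks, $\mathbb P_v$ has a positive density $\Lambda_j$ with respect to $\mathbb Q$. Under $\mathbb P_v$,

$$\ln\Lambda_j=\sum_{t<jN}\sqrt\beta\,\langle d_t,\zeta_t\rangle+\tfrac12I_j,\qquad\text{so}\qquad\mathbb E_v[\Lambda_je^{-I_j}]=1.$$

Let $\bar u_j$ be the average of $u_t$ over block $j$. Put $\bar u_0=0$ and $\Delta_j=\bar u_j-\bar u_{j-1}$. Since $N\beta=1/(2J)$, convexity gives

$$\theta_j\|v-\bar u_j\|^2\le2\sqrt J\,m_j\quad(j\ge1),\qquad\theta_0\|v-\bar u_0\|^2\le w. \tag{11}$$

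Fix $z\in\mathbb R^p$, and define

$$Z_j=\exp\big(\theta_j\langle z,\Delta_j\rangle-\theta_j^2\|\Delta_j\|^2/2\big),\qquad M_j(z)=\mathbb E_{\mathbb Q}Z_j=\mathbb E_v[Z_j/\Lambda_j].$$

The function $M_j$ does not depend on $v$, and $\mathbb EM_j(\xi)\le1$ for subgaussian $\xi$. Put

$$r_j=\ln(1+Z_j/\Lambda_j)+\ln(1+\Lambda_je^{-I_j})\ge0.$$

Then $\ln Z_j\le r_j+I_j$, and Jensen's inequality gives $\mathbb E_vr_j\le\ln(2+2M_j(z))$.

We have $v=\sum_j\Delta_j+(v-\bar u_J)$. So on every path,

$$\langle z,v\rangle\le\sum_{j=1}^J\Big(\frac{r_j+I_j}{\theta_j}+\frac{\theta_j}2\|\Delta_j\|^2\Big)+\frac{\|z\|^2}{2\theta_J}+\frac{\theta_J}2\|v-\bar u_J\|^2.$$

Summing a geometric series gives $\sum_jI_j/\theta_j\le2\sqrt J\,\mathcal E_T$. Also,

$$\tfrac{\theta_j}2\|\Delta_j\|^2\le\theta_j\|v-\bar u_j\|^2+2\theta_{j-1}\|v-\bar u_{j-1}\|^2.$$

Together with (11), these bounds yield

$$\langle z,v\rangle\le\sum_j\frac{r_j}{\theta_j}+9\sqrt J\,\mathcal E_T+2w+\frac{\|z\|^2}{2\theta_J}.$$

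Now let $v\in V$, and average this inequality conditionally on the walk not crossing. That event has probability at least $1/4$, and on it $\mathcal E_T=\mathcal E_\tau$. By Lemma 14,

$$\langle z,v\rangle\le4\sum_j\frac{\ln(2+2M_j(z))}{\theta_j}+1080\,w\sqrt J+2w+\frac{\|z\|^2}{2\theta_J}.$$

The right side does not depend on $v$. Put $z=\xi$ and take expectations. The claim follows because $\mathbb E\ln(2+2M_j(\xi))\le\ln4$, $\mathbb E\|\xi\|^2\le p$ and $\theta_J\ge2p/w$. ∎

Lemmas 15 and 16 prove Theorem 5.

## 5 Applications

### 5.1 Exact Solvers for the Ideal Program

Methods such as branch and bound solve (3) with a proof of optimality, and one hopes that they are fast on typical data. If this hope holds for even one coefficient vector, then a convex method matches them for all coefficient vectors.

**Proposition 17.** *Let $\mathcal C_{nc}$ be as in (2), and let it contain the first basis vector $e_1$. Suppose that, on every data set of size $n$, an efficient algorithm either abstains or returns a point within $1/4$ of an ideal estimator. Suppose also that, under (1) with $x^\star=e_1$ and one known, efficiently computable link $f$, it returns a point within $1/4$ of $e_1$ with probability at least $7/8$. Then there is an efficient certifier at level $12s$, where $s^2=1+n/\sigma_f^2$.*

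*Proof.* Given $\zeta\in\mathbb R^p$, draw the first feature column and the label vector $y$ from the model. For $j\ge2$, let the $j$th column be

$$\zeta_j\,y/\sqrt n+(I-yy^T/n)g^{(j)},$$

with fresh standard Gaussian vectors $g^{(j)}\in\mathbb R^n$. If $\zeta$ is standard Gaussian, these data follow (1). In every case $\sqrt n\,z=(\alpha,\zeta_2,\dots,\zeta_p)$, where $\alpha=n^{-1/2}\sum_iy_i\phi_{i1}$ satisfies $\mathbb E\alpha^2\le s^2$.

Accept if $|\alpha|\le4s$, $|\zeta_1|\le4$, and the algorithm returns a point within $1/4$ of $e_1$. A Gaussian input is accepted with probability at least $7/8-2/16=3/4$.

Upon acceptance, some ideal estimator has first coordinate at least $1/2$. If $\operatorname{val}(z)>0$, every ideal estimator has the form $z_S/\operatorname{val}(z)$. Hence $\operatorname{val}(z)\le2|z_1|$, and $\operatorname{val}(\zeta)\le2|\alpha|+|\zeta_1|\le12s$. ∎

By Theorem 4, $O((n+\sigma_f^2)/\epsilon)$ labels then give squared error $\epsilon$ for every structured $x^\star$.

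### 5.2 Detection and Approximation Algorithms

Suppose that a test observes one draw from $\mathcal N(\mu,\sigma^2I)$, where $\sigma^2\in\{1/2,1\}$ is unknown. Suppose it distinguishes $\mu=0$ from every $\mu$ with $\operatorname{val}(\mu)>w$, with both error probabilities at most $1/4$. Applying the test to $(z+g)/\sqrt2$ gives a certifier at level $\sqrt2\,w$. So an efficient detector of this kind always yields a convex estimator.

Likewise, suppose that a head oracle returns $S'\in\mathcal S'$ with $\|z_{S'}\|\ge c\operatorname{val}(z)$, where $c\le1$ and the ideal set of $\mathcal S'$ has mean width at most $W$, with $W\ge1$. Accepting when $\|z_{S'}\|\le4W$ gives a certifier at level $4W/c$.

### 5.3 Sparse Overlapping Groups

We illustrate the theorems on the model of Rao et al. There are $K$ groups of size $L$, and a support is a union of at most $l$ elements from each of at most $k$ groups.

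Let $Q_G(z)$ be the sum of the $l$ largest values of $z_i^2$ in the group $G$. For every $a\ge0$, and for any pattern of overlap,

$$\operatorname{val}(z)^2\le ka+\sum_G(Q_G(z)-a)_+.$$

We have $\mathbb Ee^{Q_G(g)/4}\le\binom Ll2^{l/2}$ and $x_+\le4e^{x/4}$. So for $a=4\ln\big(\frac Kk\binom Ll2^{l/2}\big)$, the sum over $G$ has mean at most $4k$ at $z=g$. Accepting when this sum is at most $16k$ gives a certifier with

$$w^2=ka+16k\le Ck\big[\log(K/k)+l\log(L/l)+l\big].$$

Theorem 4 gives squared error $\epsilon$ from $O(\sigma_f^2w^2/\epsilon)$ labels. The corresponding bound of Rao et al. is $O(R^2\sigma_f^2w^2/\epsilon^2)$.

## 6 Conclusions

For every structured sparsity model, convex relaxation is as powerful as certification, up to an absolute constant. One form of penalty, an overlapping group lasso with soft groups, is enough. A gap between the best tractable relaxation and the counting bound is therefore a gap for every algorithm that certifies its answer.

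Three limits remain. We do not know whether the factor $\sqrt{\log p}$ in Theorem 5 can be removed in polynomial time. Our results do not cover heuristics that estimate well on typical data but certify nothing. Finally, the reductions have large polynomial cost, and we do not propose them as practical methods.

## Appendix A. Proof of Proposition 7

Suppose that the guarantee holds. Let $a,b$ be a uniformly random orthonormal pair, independent of the seed, and put $u_\pm=(a\pm b)/\sqrt2$. Define

$$A_0=\{z:\|z\|\le2\sqrt p\},\qquad A_\pm=A_0\cap\{z:|\langle z,u_\pm\rangle|\le w\},$$

$$A_*=A_0\setminus\bigcup_\pm\{z:\ |\langle z,u_\pm\rangle|>w,\ |\langle z,u_\mp\rangle|\le w/2\}.$$

For large $p$, the indicators of $A_0$ and $A_*$ are certifiers at level $w$ for the ideal set $\{0\}$. The indicator of $A_\pm$ is one for $\{0,u_\pm\}$. Let $h_0$, $h_*$ and $h_\pm$ be the functions computed from these certifiers with a common seed.

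The queries made in evaluating $h_+(u_+)$ depend only on the seed and $u_+$. Given these, $u_-$ is uniform on the unit sphere of $u_+^\perp$. So each query in $A_0$ has $|\langle z,u_-\rangle|\le w/2$, except with probability $2e^{-cw^2}$ for an absolute constant $c>0$. The sets $A_+$ and $A_*$ agree at such points, and also outside $A_0$. Hence $h_*(u_+)=h_+(u_+)$ with probability $1-o(1)$. The same argument gives $h_*(u_-)=h_-(u_-)$.

Similarly, with probability $1-o(1)$, all queries in $A_0$ made in evaluating $h_0(a)$ have $|\langle z,b\rangle|\le w/4$. At such points $|\langle z,u_+-u_-\rangle|<w/2$, so $A_0$ and $A_*$ agree there. Thus $h_*(a)=h_0(a)$.

With probability at least $0.6-o(1)\ge1/2$, these three identities hold and all four functions satisfy the guarantee. In that case

$$h_0(a)=h_*(a)\le\frac{h_*(u_+)+h_*(u_-)}{\sqrt2}\le\sqrt2.$$

So there is a seed for which $h_0$ satisfies the guarantee and its unit ball contains $a/\sqrt2$ for at least half of all unit vectors $a$. The mean width of this ball is at least $\mathbb E\|g\|/(2\sqrt2)>\sqrt p/4$, a contradiction. ∎
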